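# Optimal Finite Filters for Principal Component Analysis in Frequency Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brillinger's principal components compress a stationary time series optimally, but they use its entire past and future. We determine what is lost when the filters have finite length or finite delay $L$. For every spectral density, we show that the nonconvex design of ordered orthonormal finite filters has the same polynomial rate of excess error as a semidefinite program in the first $L$ autocovariances. A randomized rounding algorithm attains this rate. For well-conditioned spectra, no linear compression with delay $L$ has a better polynomial rate. No eigengap is assumed, and the constants do not depend on the dimension. In particular, the excess error is bounded by the second modulus of smoothness of the spectral density. It is $O(L^{-2})$ for every twice continuously differentiable spectrum, and this order is exact at a transversal eigenvalue crossing. We also obtain the gap-free minimax risk of sparse frequency domain PCA, jointly in the sample size and the delay.

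## 1 Introduction

A basic task in time series analysis is to pass a $d$-dimensional stationary series through $q\ll d$ channels and reconstruct it with little loss. Brillinger (1969) showed that the optimal filters are the Fourier coefficients of the leading eigenvectors of the spectral density matrix. These filters are infinite and two-sided, so any implementation has to replace them. Truncation is delicate. Eigenvectors have arbitrary phases, turn rapidly where eigenvalues are close, and jump where they cross. Truncated eigenvectors are also no longer orthonormal.

One line of work optimizes over finite filters directly. Peña and Yohai (2016) and Peña et al. (2019) minimize the reconstruction error in the time domain, and Tkacenko and Vaidyanathan (2006) fit orthonormal filter banks greedily. These problems are nonconvex and the algorithms are local. Convex formulations are known for a single compaction filter applied to a blocked scalar series (Moulin et al., 1997; Tuqan and Vaidyanathan, 2000). They depend on that scalar structure.

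A second line estimates the spectral eigenvectors. Hörmann et al. (2015) prove consistency for functional data. The rates of Lu et al. (2016), Namdari et al. (2024) and Li et al. (2025) require separated eigenvalues. Our starting point is Lu et al. (2016), who ask how close an implementable, model-free compression can come to Brillinger's optimum. With $T$ observations and sparsity $s$, they state an excess error of order $(\log T)^{3/2}q^{3/2}s\sqrt{\log d/T}$. They use filters of length roughly $\sqrt T$ and assume that all $q$ leading eigengaps are bounded below at all frequencies.

We answer this question without eigengaps, in three steps. First, we treat each spectrum individually. We relax the filter to a trigonometric polynomial with values in the Fantope and round the solution to an exactly orthonormal finite filter (Theorem 4.2). To our knowledge, this is the first global guarantee for finite filter PCA of a general multivariate series. Second, we find the sharp worst-case price of length and of delay (Theorems 4.3 and 4.4). Third, we find the minimax risk when the spectrum must be estimated (Theorem 5.1).

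The main difficulty is to keep a polynomial exactly orthonormal while correcting it. Our key tool, Lemma A.1, solves $|a|^2+h|b|^2=1$ in polynomials with $a$ and $b$ uniformly close and degrees proportional to that of $h$. It yields a quadratically convergent correction by polynomial reflections.

Several ingredients are borrowed. The Fantope relaxation follows Vu et al. (2013). Completion by spectral factorization is standard in filter bank design. Multiplying a Gram factor by a random vector is the rounding idea of Goemans and Williamson (1995). Offsetting growth in degree by quadratic convergence is in the spirit of Moser (1961). The closest approximation theorem is due to Oswald and Shingel (2010), who approximate a given smooth $SU(N)$-valued loop in fixed dimension. Here the eigenvectors may be discontinuous and the dimension is arbitrary.

### 1.1 Notation System

Frequencies lie in $\mathbb R/\mathbb Z$, and $|\omega|$ is the distance to $0$. Integrals are over one period, and $*$ is convolution. We write $\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|f\|_\infty=\sup_\omega\|f(\omega)\|$. Projections are orthogonal. For Hermitian $M$, $\Phi_k(M)$ is the sum of its $k$ largest eigenvalues and $M_+$ is its positive part.

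A *polynomial* of degree at most $n$ is a scalar, vector or matrix function $\sum_{|t|\le n}f_te^{-i2\pi\omega t}$. It is *real* if all $f_t$ are real. We use Bernstein's inequality $\|f'\|_\infty\le2\pi n\|f\|_\infty$, valid in any norm, and three classical even kernels of integral one (DeVore and Lorentz, 1993):

- the Fejér kernel $F_m\ge0$, with coefficients $(1-|t|/m)_+$;
- the de la Vallée Poussin kernel $W_m=2F_{2m}-F_m$, with $W_0=1$, which reproduces polynomials of degree $m$ and has $\int|W_m|\le3$;
- the Jackson kernel $J_m$, of degree at most $m$, with $0\le J_m(h)\le C(m+1)(1+(m+1)|h|)^{-4}$.

Positive constants $c,C$ may change from line to line.

### 1.2 Paper Organization

Section 2 defines the compression problems, and Section 3 introduces the relaxation. Section 4 gives the algorithm and the main theorems. Section 5 treats estimation. The appendices contain the proofs.

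## 2 Background

Let $\{X_t\}$ be a centered stationary series in $\mathbb C^d$. Its autocovariances $R_t=\mathbb E[X_tX_0^\dagger]$ are the Fourier coefficients of an integrable spectral density $S(\omega)$. Let $\lambda_1(\omega)\ge\dots\ge\lambda_d(\omega)$ be the eigenvalues of $S(\omega)$. Let $P_k(\omega)$ be a measurable choice of projection onto $k$ leading eigenvectors.

### 2.1 Optimality Characterization under a Delay Constraint

Encoding into $k$ channels and then decoding is a filter $K(\omega)=\sum_tK_te^{-i2\pi\omega t}$ of rank at most $k$. Its mean squared error is $\int\operatorname{tr}[(I-K)S(I-K)^\dagger]$, which is minimized by $K=P_k$ (Brillinger, 1969). The excess error is

$$\mathcal E_k(K)=\int\Big\{\operatorname{tr}[(I-K)S(I-K)^\dagger]-\sum_{l>k}\lambda_l\Big\}.$$

Let $\mathcal K_k(L)$ be the set of square integrable $K$ of rank at most $k$ with $K_t=0$ for $t<-L$. These filters reconstruct $X_t$ from the observations up to time $t+L$. They may use the infinite past and need not be projections.

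An *orthonormal filter* is a $d\times q$ polynomial $U=(u_1,\dots,u_q)$ with $U^\dagger U=I$ at every frequency. It encodes with $U^\dagger$ and decodes with $U$. Put $U_k=(u_1,\dots,u_k)$. If $\deg U\le L/2$, then $U_kU_k^\dagger\in\mathcal K_k(L)$.

Principal components are ordered, so that the first $k$ should perform well for every $k\le q$. We therefore define

$$\mathcal E(U)=\sum_{k=1}^q\mathcal E_k(U_kU_k^\dagger),\qquad e_{\rm fir}(L)=\inf_{\deg U\le L/2}\mathcal E(U),\qquad e_{\rm del}(L)=\sum_{k=1}^q\inf_{K\in\mathcal K_k(L)}\mathcal E_k(K).$$

Clearly $e_{\rm del}\le e_{\rm fir}$.

## 3 Polynomial Fantope Relaxation

Put $\mathcal D_k(A)=\int\{\Phi_k(S)-\operatorname{tr}(SA)\}$. This equals $\mathcal E_k(A)$ when $A(\omega)$ is a projection of rank $k$. We drop the rank constraint but retain the degree constraint:

$$\text{maximize }\sum_{|t|\le m}\operatorname{tr}(R_t^\dagger A_t)\quad\text{subject to}\quad\deg A\le m,\quad 0\preceq A(\omega)\preceq I,\quad\operatorname{tr}A(\omega)=k\ \text{ for all }\omega.\tag{3.1}$$

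Let $A^{k,m}$ be a solution and set $e_{\rm sdp}(m)=\sum_{k\le q}\mathcal D_k(A^{k,m})$. The objective equals $\int\operatorname{tr}(SA)$, so $e_{\rm sdp}\le e_{\rm fir}$.

Let $\Psi(\omega)=(I,e^{-i2\pi\omega}I,\dots,e^{-i2\pi m\omega}I)$. By the matrix Fejér–Riesz theorem (Rosenblum, 1968), a polynomial of degree at most $m$ is positive semidefinite everywhere if and only if it equals $\Psi\Gamma\Psi^\dagger$ with a constant $\Gamma\succeq0$. Thus (3.1) is a semidefinite program. It also supplies a factorization $A^{k,m}=VV^\dagger$ with $V=\Psi\Gamma^{1/2}$. When the $R_t$ are real, averaging a solution with its conjugate makes $V$ real.

**Definition 3.1.** Fix $B\ge1$. A *$k$-sketch* is a matrix polynomial $V$ with $d$ rows such that

$$\|V(\omega)\|_{\rm F}\le B\quad\text{and}\quad\|(I-\Pi)V(\omega)\|_{\rm F}\ge1$$

for every $\omega$ and every projection $\Pi$ of rank $k-1$.

The factor of $A^{k,m}$ is a $k$-sketch with $B=\sqrt q$, because $\operatorname{tr}[(I-\Pi)A^{k,m}]\ge k-(k-1)$.

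## 4 Finite Filter Component Analysis

### 4.1 Multiscale Rounding Algorithm

The algorithm uses two subroutines from Appendix A. `Sample` draws a polynomial in the range of a sketch whose norm stays away from zero. `Steer` builds a unitary polynomial that turns a given column toward the sampled one. Its accuracy is controlled by an integer $j$.

> **Algorithm 1: Sweep$(U,V_1,\dots,V_q,j)$**
>
> For $k=1,\dots,q$, with $u_1,\dots,u_q$ the current columns of $U$:
> 1. $V\leftarrow(I-\sum_{l<k}u_lu_l^\dagger)V_k$.
> 2. $y_k\leftarrow\texttt{Sample}(V,u_k)$.
> 3. $U\leftarrow\texttt{Steer}(u_k,y_k,j)\,U$.

**Proposition 4.1.** There is an integer $C_0\ge2$, depending only on $q$ and $B$, with the following property. Let $n,j\ge1$. Let $U$ be an orthonormal filter and let $V_k$ be a $k$-sketch for each $k\le q$, all of degree at most $n$. Algorithm 1 returns a random orthonormal filter $\widetilde U$ of degree at most $C_0^jn$ such that, at every frequency,

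$$\mathbb E[\tilde u_k\tilde u_k^\dagger]\preceq C_0\sum_{l\le k}\big(V_lV_l^\dagger+4^{-2^j}u_lu_l^\dagger\big),\qquad k\le q.\tag{4.1}$$

Real inputs give a real output.

The degree grows exponentially in $j$, while the influence of the old filter decays doubly exponentially. Given $p\ge1$, we can therefore fix $j$ and $\nu=C_0^j$ so that

$$qC_0\,4^{-2^j}\le\nu^{-p}/2.\tag{4.2}$$

> **Algorithm 2: Multiscale rounding with delay $L$**
>
> 1. Obtain constant sketches $V_1,\dots,V_q$ from (3.1) with $m=0$.
> 2. For $k=1,\dots,q$, put $V=(I-\sum_{l<k}u_lu_l^\dagger)V_k$. Draw vectors $\zeta$ of independent signs until $\|V\zeta\|^2\ge1/2$, and set $u_k=V\zeta/\|V\zeta\|$.
> 3. Set $n=1$. While $2\nu n\le L$: obtain sketches from (3.1) with $m=n$, apply Algorithm 1, and replace $n$ by $\nu n$.

The algorithm reads only $R_0,\dots,R_L$ and solves $O(q\log(L+2))$ semidefinite programs. The remaining work is an expected polynomial number of arithmetic operations and scalar spectral factorizations. We treat these operations as exact.

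### 4.2 Theoretical Results

For a nonnegative sequence $f$, define its envelope

$$f^{[p]}(L)=\max_{0\le m\le L}\Big(\frac{m+1}{L+1}\Big)^pf(m).$$

We have $f\le f^{[p]}=(f^{[p]})^{[p]}$. For $0<\gamma\le p$, the sequence $f$ is $O(L^{-\gamma})$ if and only if its envelope is.

**Theorem 4.2.** Let $S$ be any integrable Hermitian matrix function, and let $q\le d$, $p\ge1$ and $L\ge0$. The constants below depend only on $q$ and $p$.

(i) Algorithm 2 returns an orthonormal filter $U$ of degree at most $L/2$, real if the $R_t$ are real, with

$$e_{\rm sdp}(L)\le e_{\rm fir}(L)\le\mathbb E\,\mathcal E(U)\le C\,e_{\rm sdp}^{[p]}(L).$$

(ii) If $\sigma I\preceq S\preceq\kappa I$ with $\sigma>0$, the same filter satisfies

$$e_{\rm del}(L)\le\mathbb E\,\mathcal E(U)\le C\,\frac\kappa\sigma\,e_{\rm del}^{[p]}(L).$$

**Remark 4.1.** For each series and each $\gamma>0$, orthonormal finite filters can achieve the rate $O(L^{-\gamma})$ exactly when the relaxation does. Algorithm 2 with $p\ge\gamma$ then achieves it. By (ii), infinite memory and non-orthonormal decoding do not improve this rate. The theorem concerns the ordered criterion $\mathcal E$, which for $q=1$ is the usual excess error. The constants produced by the proof are large.

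**Remark 4.2.** There is also a guarantee at a single scale. Let $m\ge1$ and $\varepsilon\le1/3$. Starting from ordinary PCA, one sweep with $2^j\asymp\log(C/\varepsilon)$ gives degree at most $Cm\log^C(1/\varepsilon)$ and

$$\mathbb E\,\mathcal E(U)\le Ce_{\rm fir}(m)+\varepsilon\, e_{\rm fir}(0).$$

This follows from (B.2) and (B.3) below.

To obtain explicit rates, define the second modulus of smoothness

$$\Omega_S(\delta)=\sup_{|h|\le\delta}\int\|S(\omega+h)-2S(\omega)+S(\omega-h)\|\,d\omega.$$

**Theorem 4.3.** For every integrable Hermitian $S$ and every $L\ge1$, Algorithm 2 with $p\ge2$ satisfies

$$\mathbb E\,\mathcal E(U)\le C\,\Omega_S(1/L),$$

where $C$ depends only on $q$ and $p$. In particular, $\mathbb E\,\mathcal E(U)\le CL^{-2}\sum_tt^2\|R_t\|$.

The next result shows that this is sharp, even among all filters with delay $L$.

**Theorem 4.4.** Let $d>q$ and $L\ge1$.

(i) For every $\varepsilon\in(0,1/2]$ there is a real series with $\Omega_S(1/L)\le4\varepsilon$ such that $\mathcal E_q(K)\ge\varepsilon/25$ for all $K\in\mathcal K_q(L)$.

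(ii) Suppose that $S\succeq\sigma I$ with $\sigma>0$. Suppose also that for some $\omega_0$, some $c_0,r>0$ and all $0<|h|\le r$,

$$(\lambda_q-\lambda_{q+1})(\omega_0+h)\ge c_0|h|,\qquad\|P_q(\omega_0+h)-P_q(\omega_0-h)\|_{\rm F}\ge c_0.$$

Then $\mathcal E_q(K)\ge cL^{-2}$ for all $K\in\mathcal K_q(L)$, where $c$ depends only on $q,\sigma,c_0,r$.

**Remark 4.3.** Part (ii) already applies, with $q=1$, to the pair $(\epsilon_t+\epsilon_{t-1}/2,\ \epsilon'_t-\epsilon'_{t-1}/2)$ built from independent unit white noises. This series has one lag of memory. Nevertheless, excess error $\varepsilon$ requires a delay of order $\varepsilon^{-1/2}$. By Theorem 4.3, no twice continuously differentiable spectrum requires a larger order, in any dimension.

## 5 Sparse Estimation without an Eigengap

We now observe $X_1,\dots,X_T$. For $\mathcal S\subset\{1,\dots,d\}$, let $S_{\mathcal S}$ denote the corresponding principal submatrix.

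**Assumption 1.** There is a set $\mathcal S$ of size $s$ with $\Phi_q(S_{\mathcal S}(\omega))=\Phi_q(S(\omega))$ for all $\omega$.

This is the common support condition of Lu et al. (2016), with the eigengap removed.

**Assumption 2.** The series is real and Gaussian, with $S\preceq4I$, and has smoothness $\beta\in(0,\infty]$. For finite $\beta$ and $r=\lceil\beta\rceil-1$, this means $\|S^{(r)}(\omega)-S^{(r)}(\theta)\|\le|\omega-\theta|^{\beta-r}$. For $\beta=\infty$, it means $\|R_t\|\le e^{-|t|}$ for $t\ne0$.

Let $\mathcal M(\beta,s)$ be the class of series satisfying both assumptions. Put

$$D(\omega)=T^{-1/2}\sum_{t=1}^TX_te^{-i2\pi\omega t},\qquad\widehat S=W_M*(DD^\dagger),$$

where $M=\lceil(T/s)^{1/(2\beta+1)}\rceil$ for finite $\beta$ and $M=\lceil\log(T/s)\rceil$ otherwise. Choose $\widehat{\mathcal S}$ of size $s$ to maximize $\int\Phi_q(\widehat S_{\mathcal S})$. Run Algorithm 2 with $p=2$ on $\widehat S_{\widehat{\mathcal S}}$, and pad the output with zero rows to obtain $\widehat U$.

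**Theorem 5.1.** Let $r_\beta(n)=n^{-\beta/(2\beta+1)}$ for finite $\beta$, and let $r_\infty(n)=\sqrt{\log n/n}$. There is an absolute constant $s_0$ such that, for $q+s_0\le s\le d$, $T\ge3s\log(ed/s)$ and $L\ge1$,

$$\inf_{\widehat K}\sup_{\mathcal M(\beta,s)}\mathbb E\,\mathcal E_q(\widehat K)\asymp L^{-\min(\beta,2)}+r_\beta(T/s)+\sqrt{\frac{s\log(ed/s)}T}.$$

The infimum is over all, possibly randomized, estimators with values in $\mathcal K_q(L)$. The constants depend only on $q$ and $\beta$. The filter $\widehat U\widehat U^\dagger$ attains the rate.

**Remark 5.1.** Under geometric decay, put $\ell=\log(T/s)+\log(ed/s)$. The best risk is $\sqrt{s\ell/T}$. Logarithmically many autocovariances suffice to attain it, but a delay of order $(T/(s\ell))^{1/4}$ is both necessary and sufficient. Unlike the procedure of Lu et al. (2016), ours searches over supports when $s<d$. In the upper bound, Gaussianity is used only to control $\widehat S-S$. The oracle inequality (D.1) holds for any Hermitian estimator and any dependence structure.

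## A Algorithms for the Rounding Step

### A.1 A Polynomial Equation

**Lemma A.1.** Let $h$ be a scalar polynomial of degree at most $m$, where $m\ge1$, with $0\le h\le\eta\le1/4$. There are polynomials $a,b$ of degree at most $2m$ such that

$$|a|^2+h|b|^2=1,\qquad|b|\le1,\qquad|a-b|\le3\eta.$$

They are real if $h$ is real.

*Proof.* Let $\mathcal B$ be the set of polynomials $b$ with coefficients supported in $[0,m]$ and $\|b\|_\infty\le1$. For $b\in\mathcal B$, the polynomial $1-h|b|^2$ has degree at most $2m$ and values in $[3/4,1]$. Its outer factor is

$$a(b)=\exp\{\mathcal P\log(1-h|b|^2)\},$$

where $\mathcal P$ deletes the coefficients of negative index and halves the one of index zero. By the Fejér–Riesz theorem, $a=a(b)$ has coefficients supported in $[0,2m]$ and satisfies $|a|^2=1-h|b|^2$. The formula also shows that $1/\bar a$ has no coefficients of positive index.

The map $b\mapsto F_m*a(b)$ sends $\mathcal B$ into itself. It is a $2/3$-contraction in $L^2$. Indeed,

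$$|\log(1-h|b|^2)-\log(1-h|\tilde b|^2)|\le\tfrac23|b-\tilde b|,$$

the operators $\mathcal P$ and $F_m*$ are $L^2$ contractions, and the exponential is $1$-Lipschitz on the left half-plane. On polynomials supported in $[0,m]$ we have $\|\cdot\|_\infty\le\sqrt{m+1}\,\|\cdot\|_{L^2}$. Hence $O(\log(m/\eta))$ iterations from $b=1$ give $\|b-F_m*a\|_\infty\le\eta/2$.

It remains to bound $a-F_m*a$. The kernel

$$H(\omega)=(e^{-i2\pi m\omega}+e^{-i4\pi m\omega})F_m(\omega)$$

has $\int|H|\le2$. Its coefficients vanish for $t\le0$ and equal $\min(t/m,1)$ for $0\le t\le2m$. Therefore

$$a-F_m*a=H*a=H*(a-1/\bar a).$$

Since $|a-1/\bar a|=h|b|^2/|a|\le2\eta/\sqrt3$, we obtain $|a-b|\le(4/\sqrt3+1/2)\eta\le3\eta$. Every operation preserves real coefficients. □

### A.2 Steering by Reflections

Let $u$ be a unit vector polynomial. Let $y$ be a vector polynomial such that, at every frequency,

$$1/2\le\|y\|\le2,\qquad\operatorname{Re}u^\dagger y\ge-1/10.\tag{A.1}$$

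Call a vector function *tame* if it equals $f_1u+f_2y$, where the scalar functions $f_1,f_2$ are bounded by an absolute constant.

**Lemma A.2 (`Steer`).** Let $n,j\ge1$ and $\deg u,\deg y\le n$. There is a unitary matrix polynomial $\Theta$ of degree at most $C^jn$, with $C$ absolute, such that:

(a) $\Theta u=\alpha y+2^{-2^j}f$, where $|\alpha|\le4$ and $f$ is tame.

(b) If $x$ is a unit vector function orthogonal to $u$, then $\Theta x-x$ is tame. If $x$ is also orthogonal to $y$, then $\Theta x=x$.

If $u$ and $y$ are real, so is $\Theta$.

*Proof.* **One correction.** Let $w$ be a unit vector polynomial and let $v$ be a polynomial with $\|w-v\|_\infty\le\eta\le1/4$. Put $z=v-(w^\dagger v)w$, so that $z\perp w$ and $\|z\|\le\eta$. Apply Lemma A.1 to $h=\|z\|^2/4\le\eta^2/4$. Then $\xi=aw+bz/2$ is a unit vector polynomial, and

$$O=(I-2\xi\xi^\dagger)(I-2ww^\dagger)$$

is a unitary polynomial. Put $\gamma=\bar ab$. We have $|\gamma|\le1$ and $|\gamma-1|\le|a-b|+h\le\eta^2$. Direct computation gives

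$$Ow=(2|a|^2-1)w+\gamma z=\gamma v+\delta w,\qquad\delta=2|a|^2-1-\gamma\,w^\dagger v.$$

Here $|\delta|\le\eta^2/2+\eta^2+\eta\le2\eta$. With $\mu=\gamma+\delta$, this reads

$$Ow-\mu v=\delta(w-v),\qquad|\delta|\le2\eta.\tag{A.2}$$

For $x\perp w$ we also have

$$Ox-x=-\bar b\,(z^\dagger x)\,\xi.\tag{A.3}$$

The degrees of $O$ and $\mu$ are at most an absolute constant times $\max(\deg w,\deg v)$.

**Approaching the target.** Let $y_t=(1-t)u+ty$ for $0\le t\le1$. By (A.1),

$$\|y_t\|^2\ge(1-t)^2+t^2/4-t(1-t)/5\ge1/9.$$

We maintain a unit vector polynomial $w$ and a scalar polynomial $\alpha$ with $\|w-\alpha y_t\|_\infty\le1/8$, starting from $t=0$, $w=u$ and $\alpha=1$. This bound forces $|\alpha|\le4$. Since $\|y-u\|\le3$, it follows that $\|w-\alpha y_{t+1/100}\|_\infty\le1/4$.

Apply one correction with $v=\alpha y_{t+1/100}$ and $\eta=1/4$, and replace $(w,\alpha)$ by $(Ow,\mu\alpha)$. By (A.2), the bound $1/8$ now holds at $t+1/100$. After 100 corrections we have a tame $w_0$ and a scalar $\alpha_0$ with $\|w_0-\alpha_0y\|_\infty\le1/8$.

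**Quadratic convergence.** Make $j$ further corrections, using $v=\alpha_ly$ and $\eta_l=4^{-2^l}/2$ for $l=0,\dots,j-1$. These are admissible because $\eta_0=1/8$ and $\eta_{l+1}=2\eta_l^2$. By (A.2),

$$w_l-\alpha_ly=\delta_0\cdots\delta_{l-1}(w_0-\alpha_0y),\qquad|\alpha_l|\le4.$$

Let $\Theta$ be the product of all $100+j$ matrices $O$. Then (a) holds, since $|\delta_0\cdots\delta_{j-1}|\le2^{-2^j}$. The degree bound follows from the bound for one correction.

All the vectors $w,z,\xi$ that occur are tame, uniformly in $j$. The current image of $x$ is always a unit vector orthogonal to the current $w$. By (A.3), each correction changes it by a multiple of $\xi$ with coefficient at most $\eta$ in modulus. The sum of all the $\eta$'s is bounded, so $\Theta x-x$ is tame. If $x$ is orthogonal to both $u$ and $y$, then $z^\dagger x=0$ at every step. This proves (b). □

### A.3 Sampling from a Sketch

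**Lemma A.3 (`Sample`).** Let $u$ be a unit vector polynomial and let $V$ be a matrix polynomial with $1\le\|V\|_{\rm F}\le B$. Suppose both have degree at most $n$, where $n\ge1$. There is a random polynomial $g$ of degree at most $CBn$ such that $y=Vg$ always satisfies (A.1), and

$$\mathbb E[yy^\dagger]\preceq48\,VV^\dagger.$$

If $u$ and $V$ are real, $g$ can be taken real.

*Proof.* Let $N$ be a multiple of four, and put $\omega_l=l/N$ and $\rho_l(\omega)=1+N|\omega-\omega_l|$. For each even $l$, draw a vector $\zeta$ of independent signs, conditioned on

$$\|V(\omega_l)\zeta\|^2\ge\tfrac12,\qquad\int N\rho_l^{-2}\|V'\zeta\|^2\le48(2\pi nB)^2.\tag{A.4}$$

Before conditioning, $\|V(\omega_l)\zeta\|^2$ has mean at least one, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, the first event has probability at least $1/12$. By Bernstein's inequality, the integral has mean at most $2(2\pi nB)^2$, so the second event fails with probability at most $1/24$. Thus (A.4) has probability at least $1/24$.

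For even $l$, set $g_l=e^{i\theta}\zeta/\|V(\omega_l)\zeta\|$ and $v_l=V(\omega_l)g_l$, choosing $\theta$ so that $u(\omega_l)^\dagger v_l\ge0$. For odd $l$, set $(g_l,v_l)=\pm i(g_{l-1},v_{l-1})$, choosing the sign so that $\operatorname{Re}v_l^\dagger v_{l+1}\ge0$. For all $l$,

$$\mathbb E[g_lg_l^\dagger]\preceq48I,\qquad\|V(\omega)g_l-v_l\|\le CB\frac nN\rho_l(\omega)^{3/2}.\tag{A.5}$$

The second bound follows by integrating $V'g_l$ from the node at which $\zeta$ was drawn, using (A.4) and the Cauchy–Schwarz inequality.

Let $\Lambda_l$ be the piecewise linear hat functions of the grid, and put $y_0=\sum_l\Lambda_lv_l$. The $v_l$ are unit vectors, and consecutive ones have nonnegative real inner product. Hence $1/\sqrt2\le\|y_0\|\le1$, and $y_0$ is $2N$-Lipschitz. Each $v_l$ has nonnegative real inner product with $u$ at its own or an adjacent node. Bernstein's inequality therefore gives $\operatorname{Re}u^\dagger y_0\ge-4\pi n/N$.

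Choose an absolute integer $C_1$ so that $\|J_{C_1N}*y_0-y_0\|_\infty\le1/20$. The polynomials $\varphi_l=J_{C_1N}*\Lambda_l$ sum to one and satisfy $0\le\varphi_l\le C\rho_l^{-4}$. Set $g=\sum_l\varphi_lg_l$. By (A.5),

$$\|Vg-J_{C_1N}*y_0\|\le CB\frac nN\sum_l\rho_l^{-5/2}\le CB\frac nN.$$

Taking $N$ to be a sufficiently large constant times $Bn$ gives (A.1). Convexity gives $yy^\dagger\preceq\sum_l\varphi_lVg_lg_l^\dagger V^\dagger$, and the expectation bound follows from (A.5).

In the real case, construct the $g_l$ only for $0\le l\le N/2$. Both endpoints are even nodes at which $u$ and $V$ take real values, so $g_0$ and $g_{N/2}$ can be taken real. Then put $g_{-l}=\bar g_l$ and $v_{-l}=\bar v_l$. □

### A.4 Proof of Proposition 4.1

Let $w_k$ be the $k$th column at the start of stage $k$, and let $\Pi$ be the projection onto the preceding columns. Then $V=(I-\Pi)V_k$ satisfies $1\le\|V\|_{\rm F}\le B$, so Lemma A.3 applies. The preceding columns are orthogonal to both $w_k$ and $y_k$. By Lemma A.2(b), a finished column is therefore never changed again.

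Write $\varepsilon=4^{-2^j}$. With constants depending only on $q$ and $B$,

$$\begin{aligned}
\mathbb E[y_ky_k^\dagger\mid\text{earlier stages}]&\preceq C\Big(V_kV_k^\dagger+\sum_{l<k}\tilde u_l\tilde u_l^\dagger\Big),\\
\tilde u_k\tilde u_k^\dagger&\preceq C\big(y_ky_k^\dagger+\varepsilon\,w_kw_k^\dagger\big),\\
w_kw_k^\dagger&\preceq C\Big(\sum_{l\le k}u_lu_l^\dagger+\sum_{l<k}y_ly_l^\dagger\Big).
\end{aligned}$$

The first line uses Lemma A.3 and $VV^\dagger\preceq2V_kV_k^\dagger+2B^2\Pi$. The second is Lemma A.2(a). The third follows by induction from Lemma A.2(b), since $w_k-u_k$ is a combination of $w_l,y_l$, $l<k$, with bounded coefficients.

Induction on $k$ now bounds both $\mathbb E[y_ky_k^\dagger]$ and $\mathbb E[\tilde u_k\tilde u_k^\dagger]$ by the right side of (4.1). Each of the $q$ stages multiplies the degree by at most $C^j$ and preserves real coefficients. □

## B Proof of Theorem 4.2

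### B.1 Proof of Part (i)

Put $G_k=(\lambda_kI-S)_+$, so that $G_1\succeq\dots\succeq G_q\succeq0$. If $0\preceq A\preceq I$ and $\operatorname{tr}A=k$, then

$$\Phi_k(S)-\operatorname{tr}(SA)=\operatorname{tr}[(S-\lambda_kI)_+(I-A)]+\operatorname{tr}(G_kA)\ge\operatorname{tr}(G_kA).\tag{B.1}$$

This decomposition is used for ordinary PCA by Reiss and Wahl (2020). Define $\mathcal L(U)=\sum_k\int u_k^\dagger G_ku_k$. By (B.1) and the inequality $\lambda_k-u_k^\dagger Su_k\le u_k^\dagger G_ku_k$,

$$\mathcal L(U)\le\mathcal E(U)\le q\,\mathcal L(U).\tag{B.2}$$

Define the *cost* of sketches $V_1,\dots,V_q$ as $\tau=\sum_k\int\operatorname{tr}(G_kV_kV_k^\dagger)$. Take the trace of (4.1) against $G_k$, use $G_k\preceq G_l$ for $l\le k$, integrate, and sum over $k$. This gives

$$\mathbb E\,\mathcal L(\widetilde U)\le qC_0\big\{\tau+4^{-2^j}\mathcal L(U)\big\}.\tag{B.3}$$

Suppose that Algorithm 2 is run with any family of sketches, where those of degree at most $m$ have cost $\tau(m)$. Let $U^{(l)}$ be the filter after $l$ sweeps, so that $\deg U^{(l)}\le\nu^l$.

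The Paley–Zygmund bound in Lemma A.3 shows that the initial columns satisfy

$$\mathbb E[u_ku_k^\dagger]\preceq48\Big(V_kV_k^\dagger+B^2\sum_{l<k}\mathbb E[u_lu_l^\dagger]\Big).$$

Hence $\mathbb E\,\mathcal L(U^{(0)})\le C\tau(0)$. Put $a_l=\nu^{lp}\,\mathbb E\,\mathcal L(U^{(l)})$. By (B.3) and (4.2),

$$a_{l+1}\le C\nu^{lp}\tau(\nu^l)+a_l/2.$$

At termination we have $a_l\le C\max_{m\le L}(m+1)^p\tau(m)$ and $L+1\le2\nu^{l+1}$. Together with (B.2), this yields

$$\mathbb E\,\mathcal E(U)\le C\tau^{[p]}(L),\tag{B.4}$$

where $C$ depends only on $q,p,B$. For the sketches from (3.1), inequality (B.1) gives $\tau(m)\le e_{\rm sdp}(m)$. This proves (i). □

### B.2 Proof of Part (ii)

The next lemma shows that an accurate filter with short delay is close to a filter of short length.

**Lemma B.1.** Let $S\succeq\sigma I$ and $K\in\mathcal K_k(m)$. Let $Q(\omega)$ be a measurable projection of rank $k$ whose range contains that of $K(\omega)$, and put $\widetilde Q=W_m*Q$. Then $\mathcal D_k(Q)\le\mathcal E_k(K)$, $\|\widetilde Q\|_{\rm F}\le3\sqrt k$, and

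$$\int\|Q-\widetilde Q\|_{\rm F}^2\le\sum_{|t|>m}\|Q_t\|_{\rm F}^2\le\frac2\sigma\,\mathcal E_k(K).$$

*Proof.* The ranges of $I-Q$ and $Q-K$ are orthogonal. Therefore

$$\mathcal E_k(K)=\mathcal D_k(Q)+\int\|(Q-K)S^{1/2}\|_{\rm F}^2\ge\mathcal D_k(Q)+\sigma\sum_{t<-m}\|Q_t\|_{\rm F}^2.$$

Now use $\mathcal D_k(Q)\ge0$ and $Q_{-t}=Q_t^\dagger$. The remaining claims hold because $\int|W_m|\le3$ and the coefficients of $W_m$ lie in $[0,1]$ and equal one for $|t|\le m$. □

We convert $K\in\mathcal K_k(m)$ into a sketch. Let $E$ be a constant $d\times k$ matrix with orthonormal columns, and write $\wedge^k$ for the $k$th exterior power. Define

$$\chi=1-\|\wedge^k\widetilde Q\|_{\rm F}^2,\qquad V=(\widetilde Q,\ \chi E).$$

Then $V$ is a polynomial of degree at most $4km$, and $\|V\|_{\rm F}\le C$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\widetilde Q(\omega)$, and let $\Pi$ be a projection of rank $k-1$. Every set of $k$ indices contains an index that is at least $k$. Together with the Eckart–Young theorem, this gives

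$$1-\chi\le(9k)^{k-1}\sum_{l\ge k}s_l^2\le(9k)^{k-1}\|(I-\Pi)\widetilde Q\|_{\rm F}^2.$$

Also $\|(I-\Pi)\chi E\|_{\rm F}\ge|\chi|$. One of $\chi$ and $1-\chi$ is at least $1/2$, so $\|(I-\Pi)V\|_{\rm F}\ge c$. Thus $V/c$ is a $k$-sketch, with $c$ and $B$ depending only on $q$.

We next bound its cost. The exterior power is a restriction of the tensor power, so telescoping gives $\|\wedge^kQ-\wedge^k\widetilde Q\|_{\rm F}\le C\|Q-\widetilde Q\|_{\rm F}$. Since $\|\wedge^kQ\|_{\rm F}=1$, we get $|\chi|\le C\|Q-\widetilde Q\|_{\rm F}$. Using $G_k\preceq\kappa I$, (B.1) and Lemma B.1,

$$\int\operatorname{tr}(G_kVV^\dagger)\le2\int\operatorname{tr}(G_kQ)+C\kappa\int\|Q-\widetilde Q\|_{\rm F}^2\le C\frac\kappa\sigma\,\mathcal E_k(K).$$

To obtain sketches of degree at most $n$, take $m=\lfloor n/(4q)\rfloor$, so that $n+1\le4q(m+1)$. Apply (B.4) and take the infimum over the filters $K$. We obtain

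$$e_{\rm fir}\le C(\kappa/\sigma)\,e_{\rm del}^{[p]}.$$

Taking envelopes, and using part (i) with $e_{\rm sdp}\le e_{\rm fir}$, proves (ii). □

## C Proofs of Theorems 4.3 and 4.4

### C.1 Proof of Theorem 4.3

The polynomial $J_m*P_k$ is feasible in (3.1). Since $J_m$ is even,

$$\mathcal D_k(J_m*P_k)=\int\operatorname{tr}[P_k(S-J_m*S)]\le\frac k2\int J_m(h)\,\Omega_S(|h|)\,dh.$$

The standard inequality $\Omega_S(a\delta)\le(1+a)^2\Omega_S(\delta)$ and the decay of $J_m$ bound the right side by $Ck\,\Omega_S(1/(m+1))$. The same inequality then gives $e_{\rm sdp}^{[p]}(L)\le C\Omega_S(1/L)$ for $p\ge2$. Apply Theorem 4.2(i). The last claim follows from $\Omega_S(\delta)\le4\pi^2\delta^2\sum_tt^2\|R_t\|$. □

### C.2 Proof of Theorem 4.4

For (i), consider

$$S(\omega)=\operatorname{diag}\big(3I_{q-1},\ 1+\varepsilon\cos2\pi N\omega,\ 1-\varepsilon\cos2\pi N\omega,\ I_{d-q-1}\big)\tag{C.1}$$

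with $N=L+1$. Then $\Omega_S\le4\varepsilon$ and $S\succeq I/2$. Write $x=\mathcal E_q(K)$ and take $Q$ from Lemma B.1, so that $\|Q_N\|_{\rm F}^2\le2x$. We have

$$\int\Phi_q(S)=3q-2+\frac{2\varepsilon}\pi,\qquad\int\operatorname{tr}(SQ)\le3q-2+\sqrt2\,\varepsilon\|Q_N\|_{\rm F}.$$

Hence $x+2\varepsilon\sqrt x\ge2\varepsilon/\pi$, which is impossible if $x<\varepsilon/25$.

For (ii), note that $G_q\succeq(\lambda_q-\lambda_{q+1})(I-P_q)$. By (B.1),

$$\mathcal D_q(Q)\ge\frac12\int(\lambda_q-\lambda_{q+1})\|Q-P_q\|_{\rm F}^2.$$

Let $h_0=c_1/L$, with $c_1$ so small that $h_0\le\min(r,1/2)$ and $c_0h_0\le2\sigma$. Lemma B.1 gives

$$\int_{-h_0}^{h_0}\frac{c_0|h|}2\,\|(\widetilde Q-P_q)(\omega_0+h)\|_{\rm F}^2\,dh\le6\,\mathcal E_q(K).$$

After decreasing $c_1$, Bernstein's inequality gives $\|\widetilde Q(\omega_0+h)-\widetilde Q(\omega_0-h)\|_{\rm F}\le c_0/2$ for $0<h\le h_0$. Therefore $\|\widetilde Q-P_q\|_{\rm F}\ge c_0/4$ at one or both of the points $\omega_0\pm h$. The integral is thus at least $ch_0^2$. □

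## D Proof of Theorem 5.1

Put $\varrho(N)=N^{-\beta}$ for finite $\beta$, and $\varrho(N)=e^{-N}$ for $\beta=\infty$.

### D.1 Upper Bound

Let $\Delta=\max_{|\mathcal S|=s}\int\|(\widehat S-S)_{\mathcal S}\|$. By Assumption 1 and the choice of $\widehat{\mathcal S}$,

$$\int\Phi_q(\widehat S_{\widehat{\mathcal S}})\ge\int\Phi_q(S)-q\Delta.$$

The modulus of smoothness of $\widehat S_{\widehat{\mathcal S}}$ is at most $\Omega_S+4\Delta$. Replacing $\widehat S$ by $S$ changes $\int\operatorname{tr}(\widehat U^\dagger\widehat S\widehat U)$ by at most $q\Delta$. Theorem 4.3 therefore gives

$$\mathbb E\big[\mathcal E_q(\widehat U\widehat U^\dagger)\mid X_1,\dots,X_T\big]\le C\{\Omega_S(1/L)+\Delta\}.\tag{D.1}$$

Assumption 2 implies $\Omega_S(1/L)\le CL^{-\min(\beta,2)}$. It remains to bound $\mathbb E\Delta$.

**Bias.** Let $f=W_M*S$. Jackson's theorem, or summation of the tail when $\beta=\infty$, gives $\|f-S\|_\infty\le C\varrho(M)$. Since $2M\le T$,

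$$\mathbb E\widehat S=F_T*f=f-\frac{2M}T(f-F_{2M}*f).$$

Thus $\|\mathbb E\widehat S-S\|_\infty\le C\{\varrho(M)+M/T\}$.

**Fluctuation.** Let $Z=(\widehat S-\mathbb E\widehat S)_{\mathcal S}$, $N=8M$ and $\omega_l=l/N$. Exact quadrature gives $Z(\omega)=N^{-1}\sum_lZ(\omega_l)W_{2M}(\omega-\omega_l)$. Hence

$$\int\|Z\|\le\frac3N\sum_l\|Z(\omega_l)\|\le6\max\frac1N\sum_l\pm\,v_l^\dagger Z(\omega_l)v_l.$$

The maximum is over all signs and all $v_l$ in a $1/4$-net of the unit sphere of $\mathbb C^s$. The net can be taken to have at most $81^s$ points.

Each average on the right is the centered version of $\int D^\dagger HD$, where

$$H(\theta)=\frac1N\sum_l\pm W_M(\omega_l-\theta)v_lv_l^\dagger,\qquad\|H(\theta)\|_{\rm F}\le3.$$

This is a quadratic form in the stacked observations. Its matrix is block Toeplitz, with spectral norm at most $3/T$ and Frobenius norm at most $3/\sqrt T$. The stacked observations are Gaussian with covariance at most $4I$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the centered form exceeds $C(\sqrt{x/T}+x/T)$ with probability at most $2e^{-x}$.

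Take a union bound over the at most $\binom ds(2\cdot81^s)^N$ choices and integrate the tail. Since $sM+s\log(ed/s)\le CT$, we obtain

$$\mathbb E\Delta\le C\Big\{\varrho(M)+\sqrt{\frac{sM+s\log(ed/s)}T}\Big\}.$$

Substituting the value of $M$ proves the upper bound.

### D.2 Lower Bound

A polynomial spectrum of degree at most $N$ that is uniformly within $c\varrho(N)$ of a constant matrix has smoothness $\beta$, for a small $c\le1/2$. This follows from Bernstein's inequality for finite $\beta$ and is immediate for $\beta=\infty$.

**The delay term.** For finite $\beta$, example (C.1) with $N=L+1$ and $\varepsilon=c\varrho(N)$ gives the bound $cL^{-\beta}$. The same example with $N=1$ and a small fixed $\varepsilon$ satisfies Theorem 4.4(ii) at $\omega_0=1/4$. It gives $cL^{-2}$ for every $\beta$.

**A packing.** Put $s'=s-q+1$ and $d'=d-q+1$, and fix an integer $1\le b\le d'/s'$. Take $s'$ disjoint blocks of $b$ coordinates in $\mathbb R^{d'}$. Form a random unit vector by placing $\pm1/\sqrt{s'}$ at one uniform position in each block.

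For two independent copies, $s'v^\top\tilde v$ is a sum of $s'$ independent centered variables, bounded by one and of variance $1/b$. Bennett's inequality gives $\mathbb P(|v^\top\tilde v|>1/40)\le2e^{-cs'\log(eb)}$. If $s_0$ is large, a union bound therefore yields a set $\mathcal V$ of such vectors, with pairwise inner products at most $1/40$ in modulus, and with

$$a:=\log(|\mathcal V|/40)\ge\max\{cs'\log(eb),\ 20\log2\}.$$

For any $A\succeq0$ of trace one, at most 40 elements of $\mathcal V$ satisfy $v^\top Av\ge1/20$. Indeed, if there are $m$ of them, then $m/20\le\|\sum vv^\top\|\le1+m/40$.

**A prior.** For $N\ge1$ and $0\le l<N$, put

$$\varphi_l(\omega)=\frac{F_N(\omega-l/N)+F_N(\omega+l/N)}{2N}.$$

These functions are even and nonnegative. They sum to one, have integral $1/N$, and satisfy $\max_l\varphi_l\ge2/\pi^2>1/5$. Draw $v_0,\dots,v_{N-1}$ independently and uniformly from $\mathcal V$, and set

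$$H=\sum_l\varphi_lv_lv_l^\top,\qquad S=\operatorname{diag}(3I_{q-1},\ I+\varepsilon H),\qquad\varepsilon=\min\Big\{c\varrho(N),\sqrt{\frac{aN}{5T}}\Big\}.$$

If $b=1$ or $N=1$, the corresponding Gaussian series belongs to $\mathcal M(\beta,s)$. The Kullback–Leibler divergence of the sample from the model with $\varepsilon=0$ is at most $(T/4)\int\|\varepsilon H\|_{\rm F}^2\le T\varepsilon^2/4$. So the mutual information between $(v_l)$ and any estimator is at most $aN/20$.

**The Bayes risk.** Given $\widehat K$, take $Q$ from Lemma B.1. Its lower $d'\times d'$ block has trace $1+t$ for some $t\ge0$. Write this block as $(1+t)A$. Since $\varepsilon\|H\|\le1$,

$$\operatorname{tr}(SQ)=3q-2-2t+\varepsilon(1+t)\operatorname{tr}(HA)\le3q-2+\varepsilon\operatorname{tr}(HA).$$

On the other hand, $\Phi_q(S)\ge3q-2+\varepsilon/5$. The matrices $A_l=N\int\varphi_lA$ are positive semidefinite with trace one. Let $Y$ count the indices $l$ with $v_l^\top A_lv_l\ge1/20$. Then

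$$\mathcal E_q(\widehat K)\ge\varepsilon\Big(\frac15-\frac1{20}-\frac YN\Big).$$

If $(v_l)$ were independent of the estimator, the packing property would give $\mathbb Ee^{aY}\le2^N$. The Donsker–Varadhan inequality thus gives $a\,\mathbb EY\le aN/20+N\log2$ under the true joint law. Hence $\mathbb EY\le N/10$, and the Bayes risk is at least $\varepsilon/20$.

Taking $N=1$ and $b=\lfloor d'/s'\rfloor$ gives $c\sqrt{s\log(ed/s)/T}$. Taking $b=1$ gives $c\,r_\beta(T/s)$, with $N=\lceil(T/s)^{1/(2\beta+1)}\rceil$ for finite $\beta$ and $N=\lceil\frac14\log(T/s)\rceil$ for $\beta=\infty$. The largest of the three lower bounds is at least a third of their sum. □
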